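# Tuning robust panel change-point tests on the sorted data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust CUSUM tests transform each series by a bounded function Ψ that is tuned to the data. We ask whether Ψ may be chosen in an arbitrary way after inspecting the sorted observations, although these are serially dependent. For one absolutely regular series with a polynomial mixing rate and Ψ of bounded variation, the null limit is unaffected as soon as the first mixing coefficient is below one. For a panel of $N$ series of length $T$ the same holds for all bounded Ψ, with $N$ almost as large as $T^2$, if the series also mix rapidly and are approximately Markov. Neither the condition on the first coefficient nor the Markov condition can be dropped, even for 1-dependent data.

## 1. Introduction

A common break in the means of a large panel is usually sought by adding up squared CUSUM statistics, see Bai (2010), Horváth and Hušková (2012) and, for recent work under serial dependence, Wang et al. (2026). Detection rates under heavy tails are studied by Li et al. (2023). A simple way to gain robustness is to apply a bounded function Ψ first. This is done by Hušková and Marušiaková (2012) for one series and by Dürre and Fried (2016) for panels.

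The transformation has to be adapted at least to the location and scale of each series, and the available theory treats this as a perturbation. Dürre and Fried (2016) need a smooth Ψ and tuning parameters that converge at a polynomial rate linked to $N$. For fixed dimension, Dürre and Fried (2019) allow piecewise smooth Ψ and $\sqrt T$-consistent parameters.

In practice one would like to look at a histogram or a QQ-plot and then choose Ψ as one sees fit. For independent observations this is harmless, because the time order is uniformly random given the order statistics. The adaptive rank tests of Hájek (1970) and Hogg et al. (1975) rest on this fact. Whether the principle survives serial dependence does not seem to have been asked.

There is reason for doubt. In the autoregression $X_t=(X_{t-1}+e_t)/2$ with fair coins $e_t\in\{0,1\}$ (see Andrews, 1984) we have $X_{t-1}=2X_t \bmod 1$, so the sorted sample reveals the time order. A limit theorem that is uniform in Ψ does not settle the matter either, since the sorted sample carries much more information than the limit of its empirical process.

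In this article we give conditions under which every such choice of Ψ is harmless, and we show that the principle fails without them. The chosen function need not converge or be continuous. In the panel case we also replace the growth condition $Nb_T/T\to0$ of Dürre and Fried (2016), where $b_T$ is a bandwidth, by $Nb_T^2\le T^{2-\gamma}$ for any $\gamma>0$.

The main tool is that distant stretches of a series can be exchanged, with a small error in total variation, while the sorted sample is held exactly fixed. For countable Markov chains, exact exchanges of stretches with equal end states are classical (Diaconis and Freedman, 1980). The switch coefficients of Barber and Pananjady (2025) also compare rearrangements of a mixing series, but they delete a block of observations, which changes the sorted sample.

Section 2 describes the test, Section 3 contains the results and Section 4 verifies the assumptions for standard models. The proofs are in the appendix.

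## 2. Testing procedure

We observe
$$X_{i,t}=\eta_i+\delta_iI_{t>t_0}+\epsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
where the error processes $(\epsilon_{i,t})_{t\in\mathbb Z}$ are strictly stationary and mutually independent. All results concern the hypothesis $H_0:\delta_1=\dots=\delta_N=0$.

Let $O_i$ be the vector of order statistics of $X_{i,1},\dots,X_{i,T}$. We call functions $\hat\Psi_1,\dots,\hat\Psi_N$ **order-blind** if
$$\hat\Psi_i(y)=\psi_{i,N,T}(y;O_1,\dots,O_N)$$
for measurable maps $\psi_{i,N,T}$. The standard example is $\Psi((y-\hat\mu_i)/\hat\sigma_i)$ with median and MAD. Others are rank scores, a Huber constant selected from an estimated tail weight, a scale pooled over similar individuals, or a truncated nonparametric estimate of the efficient score.

Put
$$Y_{i,t}=\hat\Psi_i(X_{i,t})-\frac1T\sum_{s=1}^T\hat\Psi_i(X_{i,s}),\qquad U_i(x)=\frac1{\sqrt T}\sum_{t\le Tx}Y_{i,t}.$$
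For a fixed Ψ the long run variance is $v_i(\Psi)^2=\sum_{h\in\mathbb Z}\operatorname{Cov}(\Psi(X_{i,0}),\Psi(X_{i,h}))$. We estimate it by
$$\hat v_i^2=\frac1T\sum_{s,t=1}^Tk_F\Big(\frac{s-t}{b_T}\Big)Y_{i,s}Y_{i,t},\qquad k_F(x)=\min\{1,(2-2|x|)_+\},$$
where $b_T$ is an even integer. Let $S_T^{(i)}=U_i/\hat v_i$, set to zero if $\hat v_i^2\le0$. The panel statistic of Dürre and Fried (2016) is
$$W_{N,T}(x)=\frac1{\sqrt N}\sum_{i=1}^N\Big(S_T^{(i)}(x)^2-\frac{\lfloor Tx\rfloor(T-\lfloor Tx\rfloor)}{T^2}\Big).$$

The panel test compares $\sup|W_{N,T}|$ with a quantile of $\sup|\Gamma|$. Here Γ is the continuous centred Gaussian process with covariance $2x^2(1-y)^2$ for $x\le y$. For a single series we drop the index $i$ and compare $\sup|S_T|$ with a quantile of $\sup|B|$, where $B$ is a Brownian bridge.

## 3. Theoretical results

We use three measures of dependence. Write $X_a^b=(X_a,\dots,X_b)$, and let $d_{TV}\in[0,1]$ denote the total variation distance.

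**Definition 1.** Let $(X_t)_{t\in\mathbb Z}$ be stationary.

i) The absolute regularity coefficients are
$$\beta_k=\mathbb E\,d_{TV}\big(\mathcal L(X_k^\infty\mid X_{-\infty}^0),\ \mathcal L(X_k^\infty)\big).$$

ii) The Markov coefficients are
$$\kappa_k=\mathbb E\,d_{TV}\big(\mathcal L(X_1^\infty\mid X_{-\infty}^0),\ \mathcal L(X_1^\infty\mid X_{-k+1}^0)\big).$$

iii) For an integer interval $I$, let $I^L$ be the set of integers within distance $L$ of $I$. The exchange coefficients are
$$d_L=\sup d_{TV}\big(\mathcal L(O,X_I,X_J,X_{\rm out}),\ \mathcal L(O,X_J,X_I,X_{\rm out})\big).$$
The supremum is over all $T$ and all intervals $I,J$ of equal length such that $I^L$ and $J^L$ are disjoint subsets of $\{1,\dots,T\}$. Here $O$ is the sorted version of $X_1^T$, and $X_{\rm out}$ consists of the observations outside $I^L\cup J^L$.

**Remark.**

- The condition $\beta_1<1$ says only that the joint law of past and future is not singular to the product of their laws.
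- For a Markov chain of order $m$ we have $\kappa_k=0$ for $k\ge m$.
- The vector $O$ includes the observations in the gaps around $I$ and $J$. The usual blocking argument discards these, and therefore does not bound $d_L$.

**Theorem 1.** *If $\beta_1<1$ and $\beta_k\to0$, then $d_L\to0$. Moreover, for every stationary process, all $k,n\ge1$ and $L\ge3kn$,*
$$d_L\le16n^2\kappa_k+4n\beta_k+2\big(1-(1-\beta_1)^4+4\kappa_k\big)^n.\tag{1}$$

For one series the qualitative statement suffices.

**Theorem 2.** *Let $(X_t)$ be stationary with $\beta_1<1$ and $\beta_k=O(k^{-a})$ for some $a>9$. Assume that*

i) *$\hat\Psi$ is order-blind, with total variation bounded by a constant,*

ii) *$b_T\to\infty$ and $b_T/T\to0$,*

iii) *$P(\hat v^2\ge v_0)\to1$ for some $v_0>0$.*

*Then $S_T\to B$ weakly in $D[0,1]$.*

In a panel, small biases of the individual statistics add up, so we need a rate for $d_L$.

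**Assumption 1.** The processes $(X_{i,t})_{t\in\mathbb Z}$, $i\in\mathbb N$, are stationary and mutually independent, and

1) $\sup_i\beta_{1,i}<1$,

2) $\sup_i(\beta_{k,i}+\kappa_{k,i})=O(k^{-a})$ for every $a>0$.

The next theorem is our main result.

**Theorem 3.** *Let Assumption 1 hold and let $\hat\Psi_1,\dots,\hat\Psi_N$ be arbitrary order-blind functions with $|\hat\Psi_i|\le1$. Let $N,T\to\infty$ such that, for some $\gamma\in(0,1)$,*
$$b_T\ge T^\gamma\qquad\text{and}\qquad Nb_T^2\le T^{2-\gamma}.\tag{2}$$

a) *If $P(\min_{i\le N}\hat v_i^2\ge v_0)\to1$ for some $v_0>0$, then $W_{N,T}\to\Gamma$ weakly in $D[0,1]$.*

b) *If the total variations of the $\hat\Psi_i$ are bounded by a constant, then $\max_{i\le N}|\hat v_i^2-v_i(\hat\Psi_i)^2|\to0$ in probability.*

**Remark.**

- Part a) requires no regularity of $\hat\Psi_i$, either as a function of its argument or as a function of the sorted samples.
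- By part b), for functions of bounded variation the condition in a) is the familiar requirement that the long run variances stay away from zero.
- Up to the factor $T^\gamma$, the upper bound in (2) is the condition $Nb_T^2/T^2\to0$ that Horváth and Hušková (2012) use for the untransformed statistic.
- For the bandwidth $T^{0.4}$ recommended by Dürre and Fried (2016), the admissible range grows from $N=o(T^{0.6})$ to $N\le T^{1.2-\gamma}$. Smaller bandwidths allow any power of $T$ below two.

Dürre and Fried (2016) allow processes outside Assumption 1, including all 1-dependent ones. The following result shows that arbitrary tuning is impossible in that generality.

**Theorem 4.** *Let $\Psi(y)=\max\{-1,\min\{1,y\}\}$ be Huber's function. Consider order-blind functions $\hat\Psi_i(y)=\Psi(y-\hat\mu_i)$ with $\hat\mu_i\in\{-2,2\}$. Let $b_T\to\infty$ and $Nb_T/T\to0$.*

a) *For $N=1$ there are a stationary process with $\beta_2=0$ and a choice of $\hat\mu_1$ for which the limiting rejection probability exceeds the nominal level.*

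b) *Let $\varepsilon\in(0,1)$ and let $N=N_T\to\infty$, however slowly. There are a stationary process with $\beta_1\le\varepsilon$ and $\beta_2=0$, and a choice of the $\hat\mu_i$, such that for a panel of independent copies the rejection probability tends to one along a subsequence.*

*In both cases $P(\min_i\hat v_i^2\ge1/2)\to1$.*

**Remark.**

- Part a) shows that $\beta_1<1$ cannot be removed from Theorem 2.
- Part b) shows that one series and a growing panel behave differently. No upper bounds on the $\beta_k$, short of independence, can replace the condition on $\kappa_k$ in Theorem 3.
- In both examples the transformed observations are iid for either fixed value of $\mu$. The failure is caused by the selection alone.

## 4. Examples

For a stationary Markov chain of order $m$, the coefficient $\beta_1$ is the distance between the law of $(X_{-m+1}^0,X_1^m)$ and the product of its two marginals. It is below one whenever $2m$ consecutive values have a joint density. Assumption 1 therefore holds for panels built from finitely many geometrically ergodic chains of this kind, with arbitrary individual locations and scales.

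Causal invertible ARMA processes are covered too. Their mixing rate is known (Pham and Tran, 1985), and we include it to obtain uniform constants.

**Theorem 5.** *Let $(e_t)$ be iid with a positive density $f$ of bounded variation and $\mathbb E|e_1|^\alpha<\infty$ for some $\alpha\in(0,1]$. Suppose that*
$$X_t=\sum_{j\ge0}\psi_je_{t-j},\qquad e_t=\sum_{j\ge0}\phi_jX_{t-j},\qquad \psi_0=\phi_0=1,$$
*where $|\psi_j|+|\phi_j|\le c\rho^j$ with $0<\rho<1$. Then $\beta_1\le1-\theta$ and $\beta_k+\kappa_k\le C\rho^{\alpha k}$, where $\theta>0$ and $C$ depend only on $f,\alpha,c,\rho$.*

This includes all null models in the simulation study of Dürre and Fried (2016), as well as their AR(1) errors with Cauchy innovations. The autoregressive coefficients may vary between individuals within a compact subset of $(-1,1)$.

## 5. Summary

For standard time series models, the Ψ-functions of a robust CUSUM test may be chosen freely from the sorted data without changing the asymptotic critical values. Convergence of the tuning parameters is not needed. What matters is how much the sorted data reveal about the time order. For one series this is controlled by $\beta_1<1$, and for a panel by an additional approximate Markov property.

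The results have limitations. They concern the asymptotic level, and we have not studied power or finite sample behaviour. The individuals must be independent. Choices that use the time order, such as automatic bandwidths, are not covered. Finally, Theorem 4 shows that the two dependence conditions cannot be dropped, but it does not characterize the processes for which arbitrary tuning is valid.

## Appendix A. Proofs

The basic operation is to cut a series at four places and exchange two of the pieces. Let $P$ be the law of $(X_{-\infty}^0,X_1^\infty)$ and let $P^\otimes$ be the product of its two marginals.

**Proposition 1.** *Let $w,g$ be $[0,1]$-valued functions of $(X_{-k+1}^0,X_1^k)$ with $\int g\,dP^\otimes\ge\theta\ge0$ and*
$$\Big|\int Hw\,dP-\int Hg\,dP^\otimes\Big|\le\eta\qquad\text{for all measurable }0\le H\le1.\tag{A.1}$$
*Then, for $L\ge3kn$,*
$$d_L\le8n^2\eta+4n\beta_k+2(1-\theta^4+2\eta)^n.$$

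*Proof.* Let $I=(a,a']$ and $J=I+D$ with $D>0$. For a cut position $c$ put $A_c=X_{c-k+1}^c$ and $B_c=X_{c+1}^{c+k}$, and call $(A_c,B_c)$ the window at $c$. Define
$$\omega(c)=w(A_c,B_c)\,w(A_{c+D},B_{c+D})\,g(A_c,B_{c+D})\,g(A_{c+D},B_c).$$
The candidate cuts are $l_u=a-(3u-2)k$ and $r_u=a'+(3u-2)k$ for $u=1,\dots,n$, together with their translates by $D$. Their windows are disjoint and lie in $I^L\cup J^L$.

Fix $u,u'$. Let σ exchange the observations in $(l_u,r_{u'}]$ with those in $(l_u+D,r_{u'}+D]$. Let $\tilde P$ be the law under which the five pieces of $X_1^T$ delimited by these four cuts are independent and keep their marginal laws. By stationarity, σ preserves $\tilde P$.

We apply (A.1) at the four cuts in turn, from left to right, holding the pieces already separated fixed. For $0\le H\le1$ this gives
$$\Big|\mathbb E[\omega(l_u)\omega(r_{u'})H]-\int GH\,d\tilde P\Big|\le4\eta,$$
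where
$$G=\prod_{c\in\{l_u,r_{u'}\}}g(A_c,B_c)\,g(A_{c+D},B_{c+D})\,g(A_c,B_{c+D})\,g(A_{c+D},B_c).$$
The map σ exchanges $B_{l_u}$ with $B_{l_u+D}$ and $A_{r_{u'}}$ with $A_{r_{u'}+D}$, and it fixes the other four half-windows in $G$. Hence $G\circ\sigma=G$ and
$$|\mathbb E[\omega(l_u)\omega(r_{u'})(H-H\circ\sigma)]|\le8\eta.\tag{A.2}$$

For $j<u$, σ exchanges the complete windows at $l_j$ and $l_j+D$, which leaves $\omega(l_j)$ unchanged. The same holds for $\omega(r_j)$ with $j<u'$. Invariant factors in $[0,1]$ can be absorbed into $H$, so (A.2) remains true with the weight
$$p_{u,u'}=\omega(l_u)\omega(r_{u'})\prod_{j<u}(1-\omega(l_j))\prod_{j<u'}(1-\omega(r_j)).$$

Now let $H=h(O,X_I,X_J,X_{\rm out})$. Then $H\circ\sigma=h(O,X_J,X_I,X_{\rm out})=:H'$ for every $u,u'$. Summing over $u,u'$ yields
$$|\mathbb E(H-H')|\le8n^2\eta+\mathbb E\prod_{j\le n}(1-\omega(l_j))+\mathbb E\prod_{j\le n}(1-\omega(r_j)).$$
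Each product involves $2n$ windows separated by gaps of length at least $k$. Making them independent costs at most $2n\beta_k$. For independent windows, (A.1) and Jensen's inequality, each used twice, give
$$\mathbb E\,\omega\ge\mathbb E[g(A,B)g(A',B')g(A,B')g(A',B)]-2\eta\ge\theta^4-2\eta,$$
where $A,A',B,B'$ are independent copies of $X_1^k$. The claim follows. ∎

*Proof of Theorem 1.* The measure $P\wedge P^\otimes$ has mass $\theta=1-\beta_1$. Let $w^*$ and $g^*$ be its densities with respect to $P$ and $P^\otimes$. Let $w$ and $g$ be their conditional expectations given $X_{-k+1}^k$ under these respective laws. By martingale convergence, (A.1) holds with
$$\eta=\|w-w^*\|_{L^1(P)}+\|g-g^*\|_{L^1(P^\otimes)}\to0\qquad(k\to\infty).$$
Letting $k\to\infty$ and then $n\to\infty$ in Proposition 1 proves the first claim.

For (1), split the process into $A^-=X_{-\infty}^{-k}$, $A=X_{-k+1}^0$, $B=X_1^k$ and $B^+=X_{k+1}^\infty$. Let $P_k$ and $P_k^\otimes$ be the laws of $(A,B)$ under $P$ and $P^\otimes$. Take for $w,g$ the densities of $P_k\wedge P_k^\otimes$ with respect to these laws. Then $\int g\,dP^\otimes\ge1-\beta_1$. The measure
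$$P'=P_k(dA,dB)\,P(dA^-\mid A)\,P(dB^+\mid B)$$
satisfies $w\,dP'=g\,dP^\otimes$.

The coefficient $\kappa_k$ equals the distance from $P$ to the law that makes $A^-$ and $(B,B^+)$ conditionally independent given $A$. Making also $A$ and $B^+$ conditionally independent given $B$ costs at most another $\kappa_k$. Thus $d_{TV}(P,P')\le2\kappa_k$, and (A.1) holds with $\eta=2\kappa_k$. ∎

*Proof of Theorem 2.* We may assume that $\hat\Psi$ belongs to the class $\mathcal V$ of functions with total variation at most one. Let $\mathcal H$ be the class of indicators of open or closed upper half-lines, including $\emptyset$ and $\mathbb R$. Up to a constant, each $\Psi\in\mathcal V$ is a signed mixture of elements of $\mathcal H$ with total mass at most one. Put $\Sigma_n(f)=\sum_{t\le n}(f(X_t)-\mathbb Ef(X_t))$.

For a fixed bounded $f$, three standard facts hold under our mixing rate. We have $\mathbb E\Sigma_n(f)^4=O(n^2)$. The functional central limit theorem holds (Herrndorf, 1984). The Bartlett estimator of $v(f)^2$ is consistent if its bandwidth tends to infinity and is $o(T)$ (Anderson, 1971, Chapter 9).

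We also use Theorem 2.2 of Andrews and Pollard (1994) with moment order four. It concerns a uniformly bounded class with $L^2$ bracketing numbers $\mathcal N(x)$. If, for some $s>0$,
$$\sum_kk^2\beta_k^{s/(4+s)}<\infty\qquad\text{and}\qquad\int_0^1x^{-s/(2+s)}\mathcal N(x)^{1/4}dx<\infty,$$
then
$$\lim_{\rho\to0}\limsup_n\ n^{-1/2}\Big\|\sup_{\|f-f'\|_2<\rho}|\Sigma_n(f-f')|\Big\|_4=0.$$
For $\mathcal H$ we have $\mathcal N(x)=O(x^{-2})$. Since $a>9$, both conditions hold for $s$ slightly below two.

Given $\varepsilon>0$, replace the indicators in the mixture by nearby elements of a sufficiently fine finite net $f_1,\dots,f_m$. This produces $\Psi^\circ=\sum\alpha_jf_j$ with $\sum|\alpha_j|\le1$, and
$$\limsup_n n^{-1/2}\Big\|\sup_{\mathcal V}|\Sigma_n(\Psi-\Psi^\circ)|\Big\|_4\le\varepsilon,\qquad \mathbb E\sup_{\mathcal V}\Sigma_n(\Psi)^4\le Cn^2.\tag{A.3}$$
The second bound gives $\mathbb E(U(x)-U(y))^4\le C|x-y|^2$ for multiples $x,y$ of $1/T$. So $U$ is tight and its limit points are continuous.

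With $Y_t$ and $U$ computed from Ψ, and $Y_t=0$ outside $\{1,\dots,T\}$, define the seminorms
$$\|\Psi\|_b^2=\frac1{Tb}\sum_{j\in\mathbb Z}\Big(\sum_{t=j+1}^{j+b}Y_t\Big)^2,\qquad\|\Psi\|_{[K]}^2=\sum_{j=1}^K\Big(U\big(\tfrac jK\big)-U\big(\tfrac{j-1}K\big)\Big)^2.$$
The first expression is the Bartlett estimator, and $\hat v^2=2\|\hat\Psi\|_{b_T}^2-\|\hat\Psi\|_{b_T/2}^2$ (Politis and Romano, 1995).

Let $b\in\{b_T,b_T/2\}$ and let $K$ be fixed. By (A.3), both seminorms satisfy $\limsup_T\mathbb E\sup_{\mathcal V}\|\Psi-\Psi^\circ\|^2\le4\varepsilon^2$. Also $v(\Psi-\Psi^\circ)\le\varepsilon$. For fixed $f$ we have $\|f\|_b^2\to v(f)^2$ in probability and $\|f\|_{[K]}^2\to v(f)^2\chi^2_{K-1}/K$ in law. Polarization on the span of the net, followed by $\varepsilon\to0$, gives
$$\hat v^2-v(\hat\Psi)^2\to0,\qquad \|\hat\Psi\|_{[K]}^2-v(\hat\Psi)^2\to0\tag{A.4}$$
in probability. The second limit is taken as $T\to\infty$ and then $K\to\infty$.

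Let $\tilde B$ be a limit point of $S_T$, or equivalently of $U/v(\hat\Psi)$. It is continuous and vanishes at 0 and 1. By (A.4), the sum of its squared increments over $K$ equal intervals tends to one in probability.

These increments are exchangeable. To see this, take $L=\lfloor T^{1/4}\rfloor$ and two of the $K$ time blocks. Choose intervals $I,J$ of length $\lfloor T/K\rfloor-2L$ such that $I^L$ and $J^L$ lie in these blocks. Restricting the two block sums to $I$ and $J$ changes the increments by $O(L/\sqrt T)$. The function $\hat\Psi$, its sample mean and $v(\hat\Psi)$ depend only on $O$. Hence exchanging the two restricted increments changes the joint law of all increments by at most $d_L\to0$.

Theorem 24.2 of Billingsley (1968) states that the partial sum process of exchangeable variables converges to a Brownian bridge if their sum, sum of squares and maximal modulus tend in probability to $0$, $1$ and $0$. So $\tilde B(\lfloor Kx\rfloor/K)$ converges weakly to $B$. It also converges uniformly to $\tilde B$, which is therefore a Brownian bridge. ∎

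The proof of Theorem 3 has five steps:

1. conditional moments depend only on how their time indices cluster,
2. this yields bounds and expansions for the moments,
3. the bias of each individual is $o(N^{-1/2})$,
4. the process converges,
5. the long run variance estimators are uniformly consistent.

Write $b=b_T$ and set
$$p=\lceil200/\gamma\rceil,\qquad L=\lceil T^{3/p^2}\rceil,\qquad M=L^p,\qquad r_0=2p+2.$$
For large $T$ we have $M^{p/3}\ge T$, $M^{13}\le T^{\gamma/5}$ and $2L\le M\le b$. By (1) with $k=n=\lfloor\sqrt{L/3}\rfloor$, the coefficient $d_L$ is smaller than every power of $1/T$, uniformly in $i$.

Let $\mathcal F$ be generated by all sorted samples and the first $M$ observations of every individual. Write $\mathbb E^*$ and $P^*$ for conditioning on $\mathcal F$. Under $P^*$ the individuals are independent and the $\hat\Psi_i$ are fixed. Revealing a few observations serves to make the variance estimators concentrate, in the spirit of Montanari (2008).

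We mostly suppress $i$, and constants do not depend on it. Note that $|Y_t|\le2$ and $\sum_tY_t=0$. Since the kernel equals one at lags up to $L$, we can write
$$\hat v^2=V+R,\qquad V=\frac1T\sum_{|s-t|\le L}Y_sY_t,\qquad R=\frac1T\sum_{L<|s-t|\le b}k_F\Big(\frac{s-t}b\Big)Y_sY_t.$$

*Step 1 of the proof of Theorem 3.* For $\mathbf t\in\{1,\dots,T\}^r$ with $r\le r_0$, put $Y_{\mathbf t}=\prod_jY_{t_j}$ and $m(\mathbf t)=\mathbb E^*Y_{\mathbf t}$. Link two entries of $\mathbf t$ if they differ by at most $L$, and call the connected components *clusters*. A cluster is *free* if it has no entry in
$$Z=\{t\le M+L\}\cup\{t>T-L\}.$$
Two tuples have the same *pattern* if they have the same partition into clusters, the same clusters are free, and they differ only by translations of free clusters.

Let $I$ be the interval spanned by a free cluster. Move this cluster to an interval $J$ such that $J^L\subset(M,T]$ avoids $I^L$ and all other entries, and call the new tuple $\mathbf t'$. Condition on the other individuals. Then $Y_t$ is a function of $(O,X_t)$, and every $\mathcal F$-measurable variable is a function of $(O,X_{\rm out})$. Testing against the sign of $m(\mathbf t)-m(\mathbf t')$ gives
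$$\mathbb E|m(\mathbf t)-m(\mathbf t')|\le2^{r+1}d_L.$$

Two tuples with the same pattern are connected by at most $2r$ such moves, using intermediate positions far from both. There are only polynomially many tuples and individuals. By Markov's inequality, with probability tending to one,
$$|m(\mathbf t)-m(\mathbf t')|\le T^{-r_0}\quad\text{for all }i\text{ and all }\mathbf t,\mathbf t'\text{ with the same pattern.}\tag{A.5}$$

Next put $H_t=Y_t\sum_{|h|\le L}Y_{t+h}$, so that $|H_t|\le12L$. Let $K=4L+1$, $n'=\lfloor(M-3L)/K\rfloor$ and $n''=\lfloor(T-4L)/K\rfloor$. Let ν be the average of $H_t$ over $2L<t\le2L+Kn'$, which is $\mathcal F$-measurable. The average over $2L<t\le2L+Kn''$ equals $V+O(L^2/T)$.

Consider the $n''$ variables $H_t$ in one residue class modulo $K$. A transposition changes their joint law by at most $d_L$. Their law is therefore within $Td_L$ of that of a uniformly permuted version. The inequality of Hoeffding (1963) for sampling without replacement gives
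$$P(|V-\nu|>M^{-1/3})\le K\big(2\exp(-cM^{1/3}/L^3)+Td_L\big).$$
This is smaller than every power of $1/T$. Hence, with probability tending to one,
$$P^*(|V-\nu|>M^{-1/3})\le T^{-10}\quad\text{for all }i.\tag{A.6}$$
From now on we work on the $\mathcal F$-measurable event where (A.5) and (A.6) hold.

*Step 2 of the proof of Theorem 3.* Call a free cluster with one entry a *free singleton*. If $\mathbf t$ has at least $j$ free singletons, then
$$|m(\mathbf t)|\le C(M/T)^{\lceil j/2\rceil}.\tag{A.7}$$
We prove this by induction, the case $j\le0$ being trivial. By (A.5) we may assume that the free singletons are more than $2L$ apart. Let $t_1$ be one of them, and use
$$\sum_{s=1}^Tm(s,t_2,\dots,t_r)=0.$$
All but $O(M)$ of these tuples have the pattern of $\mathbf t$. The others retain at least $j-2$ free singletons, because $s$ is linked to at most one of them. Thus
$$(T-CM)|m(\mathbf t)|\le CM(M/T)^{\lceil j/2\rceil-1}+T^{1-r_0},$$
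which proves (A.7).

For $r\le8$ there are at most $CM^8$ patterns. If a pattern has $n_1$ free singletons and $n_2$ other free clusters, then
$$n_1+2n_2\le r\qquad\text{and}\qquad|m(\mathbf t)|\le CM^4T^{-n_1/2}.\tag{A.8}$$
In what follows, all arguments of $U$ are multiples of $1/T$. We claim that
$$\mathbb E^*\prod_{j=1}^rU(x_j)=\mathbb E^*(V^{r/2})\ \mathbb E\prod_{j=1}^rB(x_j)+O(M^{13}/T),\qquad r\in\{2,4,8\},\tag{A.9}$$
$$\mathbb E^*(U(x)-U(y))^8\le CM^{12}|x-y|^4,\tag{A.10}$$
$$\mathbb E^*R^4\le CM^{12}(b/T)^2.\tag{A.11}$$

For (A.9), write $U(x)=T^{-1/2}\sum_ta_t(x)Y_t$ with $a_t(x)=I_{t\le Tx}-x$. These weights satisfy
$$\sum_ta_t(x)=0,\qquad T^{-1}\sum_ta_t(x)a_t(y)=\mathbb EB(x)B(y).$$
By (A.5) we may replace $m$ by a constant on each pattern. The sum of $\prod_ja_{t_j}(x_j)$ over a pattern is
$$c\prod_{\mathcal C\text{ free}}\ \sum_{t=1}^T\prod_{j\in\mathcal C}a_t(x_j)+O(MT^{n_1+n_2-1}),$$
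where $|c|\le1$ comes from the clusters that are not free.

Multiply by $T^{-r/2}m$. By (A.8), the error term contributes $O(M^5/T)$ per pattern. The main term vanishes if $n_1>0$. It contributes $O(1/T)$ if $n_1=0$ and $n_2<r/2$.

The remaining patterns consist of $r/2$ free pairs. For a given pairing they are indexed by $r/2$ lags in $[-L,L]$. The sum of their $m$-values is $\mathbb E^*V^{r/2}+O(L^4M/T)$. Indeed, in the expansion of $V^{r/2}$, all but a fraction $O(M/T)$ of the positions give separate free pairs. The pairing formula for Gaussian moments now yields (A.9).

For (A.10), put $n=T|x-y|\ge1$. A pattern contains at most $n^{n_1+n_2}$ tuples with all entries in an interval of length $n$. By (A.8) it contributes at most $CM^4n^{n_1/2+n_2}T^{-4}\le CM^4|x-y|^4$.

For (A.11), expand $R^4$ and fix a pattern of the eight indices. Form a multigraph on its clusters, with one edge for each of the four pairs $(s,t)$. Consider a connected component with $\ell$ edges, $n_1$ free singletons and $n_2$ other free clusters. Then $n_1/2+n_2\le\ell$.

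If all its clusters are free, a spanning tree shows that there are at most $CTb^{n_1+n_2-1}$ placements. Together with its share of the normalization and of (A.8), the component contributes a constant times
$$Tb^{n_1+n_2-1}T^{-\ell-n_1/2}\le(b/T)^{\ell+n_1/2-1}\le(b/T)^{\ell/2}.$$
The last step is clear for $\ell\ge2$. For $\ell=1$ the two indices are more than $L$ apart, so $n_1=2$.

If some cluster is not free, there are at most $Cb^{n_1+n_2}$ placements, and the contribution is at most $C(b/T)^\ell$. The numbers $\ell$ add up to four, which proves (A.11).

By (2) and (A.11), $N\mathbb E^*R^4\to0$ uniformly in $i$. So $\max_i|R_i|\to0$ in probability.

*Step 3 of the proof of Theorem 3.* By (A.6), Step 2 and the hypothesis of part a), we have $\min_i\nu_i\ge v_0/2$ with probability tending to one. We restrict to this $\mathcal F$-measurable event as well. Put $q=x(1-x)$ and
$$G=\{|V-\nu|\le M^{-1/3},\ |R|\le v_0/8\},\qquad Q=U(x)^2-q\hat v^2,\qquad\zeta(x)=I_G\,Q/\hat v^2.$$
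On $G$ we have $\hat v^2\ge\nu/2$ for large $T$, and $P^*(\bigcap_iG_i)\to1$. It thus suffices to treat $N^{-1/2}\sum_i\zeta_i$. We show that, uniformly in $x$,
$$|\mathbb E^*\zeta(x)|\le CM^7b/T=o(N^{-1/2}).\tag{A.12}$$

Write $Q=T^{-1}\sum_{s,t}A_{st}Y_sY_t$ with $A_{st}=a_s(x)a_t(x)-qk_F((s-t)/b)$. Then $|A_{st}|\le2$ and
$$\sum_{s,t}A_{st}=O(Tb),\qquad\sum_sA_{s,s+h}=O(L)\quad\text{for }|h|\le L.$$
Let $\mathbf u$ be a tuple with at most $2p$ entries and $j$ free singletons. Let $Z'$ consist of $Z$ and all times within distance $L$ of an entry of $\mathbf u$, so that $|Z'|=O(M)$. We split
$$\mathbb E^*(QY_{\mathbf u})=T^{-1}\sum_{s,t}A_{st}\,m(s,t,\mathbf u)$$
into three parts.

- *At least one of $s,t$ lies in $Z'$.* There are $O(MT)$ such pairs. For all but $O(M^2)$ of them, the other index is a free singleton. By (A.7) the contribution is $O(M^2/T)$.
- *Both lie outside $Z'$ and $|s-t|\le L$.* The pattern depends only on $t-s$. For each lag the coefficients sum to $O(M)$. By (A.5) the contribution is $O(LM/T)$.
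- *Both lie outside $Z'$ and $|s-t|>L$.* All these tuples share one pattern, which has $j+2$ free singletons. The coefficients sum to $O(Tb)$.

Together,
$$|\mathbb E^*(QY_{\mathbf u})|\le CM^2/T+Cb(M/T)^{1+\lceil j/2\rceil}.\tag{A.13}$$
This is always $O(Mb/T)$, and it is $O(M^2/T)$ if $j\ge1$.

Now let $\mathbf u$ have at most $2p-2$ entries. The sum defining $R$ runs over $O(Tb)$ pairs $(s,t)$. Unless both indices lie in $Z'$, the tuple $(s,t,\mathbf u)$ has a free singleton. Applying (A.13) to these tuples gives
$$|\mathbb E^*(QRY_{\mathbf u})|\le\frac CT\Big(Tb\,\frac{M^2}T+M^2\,\frac{Mb}T\Big)\le CM^2b/T.\tag{A.14}$$

We approximate $1/\hat v^2$ by the truncated expansion of $1/V-R/V^2$ around ν,
$$\Pi=\sum_{j=0}^{p-1}\frac{(\nu-V)^j}{\nu^{j+1}}\Big(1-\frac{(j+1)R}\nu\Big).$$
This is a linear combination of terms $Y_{\mathbf u}$ and $RY_{\mathbf u}$, where $\mathbf u$ has at most $2p-2$ entries. The coefficients are $\mathcal F$-measurable, and their absolute sum is $O(L^p)=O(M)$. By (A.13) and (A.14),
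$$|\mathbb E^*(Q\Pi)|\le CM^3b/T.$$

On the event $|V-\nu|\le M^{-1/3}$ we have
$$|I_G/\hat v^2-\Pi|\le C(R^2+1/T).$$
For $|R|\le v_0/8$ this follows from Taylor's formula and $M^{-p/3}\le1/T$. Otherwise $I_G=0$ and $|\Pi|\le C(1+|R|)\le CR^2$. Outside that event, $\zeta=0$ and $|Q\Pi|\le CT^3$, which is negligible by (A.6).

Finally, $|V|\le12L$, (A.9) and (A.11) give $\mathbb E^*Q^2\le CL^2$. By the Cauchy–Schwarz inequality and (A.11),
$$|\mathbb E^*\zeta(x)-\mathbb E^*(Q\Pi)|\le CLM^6b/T.$$
This proves (A.12), since $\sqrt N\,M^7b/T\le M^7T^{-\gamma/2}\to0$.

*Step 4 of the proof of Theorem 3.* Put $\tilde U=U/\sqrt\nu$. By (A.6), $\mathbb E^*V^{r/2}=\nu^{r/2}(1+o(1))$ for $r\in\{2,4,8\}$. Hence (A.9) and (A.10) give
$$\mathbb E^*(\tilde U(x)-\tilde U(y))^8\le C\min\{|x-y|^4+M^{13}/T,\ M^{12}|x-y|^4\}\le C|x-y|^3.$$
Here we use the first bound if $|x-y|\ge T^{-1/5}$ and the second otherwise. Since $\zeta=I_G\big((\nu/\hat v^2)\tilde U^2-q\big)$ and $\nu/\hat v^2\le2$ on $G$, the Cauchy–Schwarz inequality yields
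$$\mathbb E^*(\zeta(x)-\zeta(y))^4\le C|x-y|^{3/2}.\tag{A.15}$$

The factor $I_G\nu/\hat v^2$ is bounded and tends to one in conditional probability, uniformly in $i$. So $\zeta(x)-(\tilde U(x)^2-q)\to0$ in $L^2(P^*)$. By (A.9), uniformly in $i$ and for $x\le y$,
$$\operatorname{Cov}^*(\zeta(x),\zeta(y))=\operatorname{Cov}(B(x)^2,B(y)^2)+o(1)=2x^2(1-y)^2+o(1).$$

The $\zeta_i$ are conditionally independent. By (A.15) and $\zeta_i(0)=0$, their fourth moments are bounded. Lyapunov's theorem gives convergence of the finite dimensional distributions of $N^{-1/2}\sum_i(\zeta_i-\mathbb E^*\zeta_i)$ to those of Γ.

By independence, this centred sum also satisfies (A.15). The moment criterion (Billingsley, 1968, Theorem 12.3), applied to its linear interpolation, gives tightness with continuous limits. The centring is negligible by (A.12). All bounds hold uniformly on $\mathcal F$-measurable events whose probability tends to one, which proves part a).

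*Step 5 of the proof of Theorem 3.* Steps 1 and 2 did not use the hypothesis of part a), so again $\max_i|R_i|\to0$ in probability. Let $\mathcal H$ be as in the proof of Theorem 2. Take $f,f'\in\mathcal H$ and $0\le h\le L$, and split $\sum_tf(X_t)f'(X_{t+h})$ into residue classes modulo $2L$.

The terms in each class are within $T\beta_L$ of an iid sequence in total variation. By Hoeffding's inequality, their average deviates from its mean by more than $T^{-1/4}$ with a probability smaller than every power of $1/T$. Moreover, $\mathcal H$ is covered by $O(T^{1/4})$ brackets of $L^1$ size $T^{-1/4}$ with endpoints in $\mathcal H$.

Hence, with probability tending to one, all sample covariances of elements of $\mathcal H$ up to lag $L$ are within $CT^{-1/4}$ of their population values, for all $i$. By bilinearity the same holds for all functions with total variation bounded by a given constant. Therefore
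$$\max_i|V_i-v_i(\hat\Psi_i)^2|\le CLT^{-1/4}+C\sup_i\sum_{h>L}\beta_{h,i}\to0,$$
which proves part b). ∎

*Proof of Theorem 4.* We hide checksums in the fractional parts of the observations. Parity constraints are a familiar source of counterexamples, see for instance Bradley and Pruss (2009).

Take finitely or countably many integers $n_j\ge2$ and probabilities $\pi_j$. We define vectors $\xi_t=(\xi_t(j,r))_{j,\ 1\le r\le n_j}$ with entries in $\mathbb R/\mathbb Z$. For each $j$ and $s\in\mathbb Z$, the variables
$$\xi_{s+1}(j,1),\ \dots,\ \xi_{s+n_j}(j,n_j)$$
form a *group*, and different groups are independent. With probability $\pi_j$ the group is *active*, and is then uniform subject to having sum zero. Otherwise its entries are iid uniform. In either case, every proper subset of a group is iid uniform.

The sequence $(\xi_t)$ is stationary. A group meeting both $(-\infty,0]$ and $[2,\infty)$ also has an entry at time 1, so $\beta_2=0$. Fewer than $n_j$ groups of type $j$ cross a given cut, so $\beta_1\le\sum_jn_j\pi_j$.

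Almost surely, a relation
$$\sum_{r=1}^{n_j}\xi_{t_r}(j,r)=0\tag{A.16}$$
holds only if $t_r=s+r$ for an active group. In every other case the summands are iid uniform.

Let $(D_t)$ be iid uniform on $\{-4,0,4\}$ and independent of $(\xi_t)$. Let ι be a Borel isomorphism from the state space of $\xi_t$ onto $(0,1)$, and put
$$X_t=D_t+\iota(\xi_t).$$
This process satisfies the same mixing bounds, and $X_t$ determines $(D_t,\xi_t)$.

The two scores $\Psi(X_t\pm2)$ depend only on $D_t$. They are iid over time, with variance $8/9$ and mutual correlation $1/2$. For each of them $\mathbb E(\hat v^2-8/9)^2=O(b_T/T)$. Chebyshev's inequality gives $P(\min_i\hat v_i^2\ge1/2)\to1$ for any selection.

a) Use one type of group, with $n_1=2$ and $\pi_1=1$. Relation (A.16) identifies the successor of each observation, so the sorted sample determines the time order. Choose the value of $\mu$ with the larger $\sup|S_T|$. The statistic converges to $\max\{\sup|B|,\sup|B'|\}$, where $B,B'$ are Brownian bridges with correlation $1/2$. With positive probability only the second exceeds the critical value. This proves a).

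b) Let $\lambda$ be the reciprocal of a large integer, fixed below, and let $p_j=\varepsilon2^{-j}$. Choose increasing multiples $T_j$ of $2/\lambda$ with $p_j^2N_{T_j}\to\infty$. Put $n_j=(1-\lambda)T_j$ and $\pi_j=p_j/n_j$. Then $\beta_1\le\varepsilon$.

Let $T=T_j$. The sample contains a complete active group of type $j$ with probability at least $1-e^{-\lambda p_j}\ge\lambda p_j/2$. By (A.16), the observations of each such group, and their order, can be found from the sorted sample. If there are several groups, take the one whose first observation has the smallest fractional part.

For each of the two scores, let $\tilde U^\pm$ be the sum over the first half of this group minus the sum over its second half, divided by $2\sqrt T$. Select the score with the larger $(\tilde U^\pm)^2$. If there is no such group, or if $T$ is not one of the $T_j$, select $\hat\mu=-2$. This rule is order-blind.

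Let $U^\pm$ be the value of $U(1/2)$ for the two scores. Given $(\xi_t)$ the scores are iid, and $\mathbb E(U^\pm)^2=2/9$. The weights of $U^\pm-\tilde U^\pm$ sum to zero, are at most $T^{-1/2}$ in modulus, and vanish at all but $2\lambda T$ times. Hence $\mathbb E(U^\pm-\tilde U^\pm)^2\le2\lambda$ whenever a group is found. In that case the conditional mean of the selected $U(1/2)^2$ is at least
$$\mathbb E\max_\pm(U^\pm)^2-\sum_\pm\mathbb E\big|(U^\pm)^2-(\tilde U^\pm)^2\big|\ \ge\ \mathbb E\max_\pm(U^\pm)^2-C\sqrt\lambda.$$

By the central limit theorem and bounded fourth moments, the first term tends to a constant larger than $2/9$. For small λ and large $j$ we obtain $\mathbb EU_i(1/2)^2\ge2/9+cp_j$, with $c>0$ independent of $j$.

The variables $U_i(1/2)^2$ are independent with bounded variance. By the Cauchy–Schwarz inequality,
$$W_{N,T}(1/2)=\frac1{\sqrt N}\sum_{i=1}^N\Big(\frac98U_i(1/2)^2-\frac14\Big)+O_P\big(\sqrt{Nb_T/T}\big)\ \ge\ cp_j\sqrt N+O_P(1).$$
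This tends to infinity in probability along $(T_j)$. ∎

*Proof of Theorem 5.* The triangular linear map
$$\Lambda:(z_t)_{t\ge1}\mapsto\Big(\sum_{j<t}\phi_jz_{t-j}\Big)_{t\ge1}$$
is a bijection. Given the past $x$, it sends $X_1^\infty$ to $(e_t-s_t(x))_{t\ge1}$, where $s_t(x)=\sum_{j\ge t}\phi_jx_{t-j}$. Since $f$ has bounded variation, shifting the sequence $(e_t)$ by a vector $s$ changes its law by at most $\min\{1,C\|s\|_1\}\le C'\|s\|_1^\alpha$.

Let $X,X'$ be two pasts that share their last $k$ values and are conditionally independent given these. Convexity of $d_{TV}$ and $\mathbb E|X_0|^\alpha\le C$ give
$$\kappa_k\le C\,\mathbb E\Big(\sum_{j\ge k}\rho^j(|X_{-j}|+|X'_{-j}|)\Big)^\alpha\le C\rho^{\alpha k}.$$

For $\beta_1$, take two independent pasts. There is a constant $K$ such that $\|s(X)-s(X')\|_1\le K$ with probability at least $1/2$. The Hellinger affinity $h(s)=\int\sqrt{f(y)f(y-s)}\,dy$ is continuous, positive and at least $1-C|s|$. Hence $h(s)\ge e^{-C_K|s|}$ for $|s|\le K$.

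On the event above, the two conditional laws of the future therefore have affinity at least $e^{-C_KK}$. Since $1-d_{TV}$ is at least half the squared affinity, convexity gives $1-\beta_1\ge e^{-2C_KK}/4$.

Finally, for $t\ge1$ write $X_t=X_t^\circ+r_t$, where $r_t=\sum_{j\ge t}\psi_je_{t-j}$ is determined by the past and $\Lambda X^\circ=(e_t)_{t\ge1}$. Adding $(r_tI_{t\ge k})_t$ to $X^\circ$ shifts its image under Λ by a vector of $\ell^1$ norm at most $C\sum_{t\ge k}|r_t|$. So the conditional law of $X_k^\infty$ is within $C(\sum_{t\ge k}|r_t|)^\alpha$ of a law that does not depend on the past. Taking expectations gives $\beta_k\le C\rho^{\alpha k}$. ∎
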